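# Optimal Scaling of Sequential Monte Carlo Samplers with Unadjusted Langevin Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo (SMC) samplers can use unadjusted Langevin kernels and still estimate normalizing constants without bias. Such samplers have had no optimal scaling theory, and they have been expected to scale better with the dimension $d$ than Metropolis-adjusted ones. We develop this theory for smooth, strongly log-concave, non-Gaussian product targets, optimizing over all temperature and step size schedules. Without resampling, the optimal cost is an explicit constant times $d^2$, and the optimal relative effective sample size is $0.203$ for every target. With resampling, the optimal cost has order $d^{3/2}$. No resampling rule, even one with full knowledge of the target, achieves an exponent below $4/3$, which Metropolis adjustment attains. Finally, ideal greedy minimization of the incremental Kullback–Leibler divergence gives step sizes of order $t^{-1/3}$, which are too large for the weight variance to vanish. All lower bounds follow from a speed limit for the Euler scheme.

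## 1 Introduction

Sequential Monte Carlo (SMC; Del Moral et al., 2006) samplers estimate a normalizing constant by moving weighted particles along a path of distributions. Without resampling, they reduce to annealed importance sampling (AIS; Neal, 2001). The moves need not preserve the intermediate targets. In particular, one can use Langevin Monte Carlo (LMC) and account for the discretization error in the weights (Nilmeier et al., 2011; Heng et al., 2020; Thin et al., 2021).

For kernels that do preserve the targets, much is known. The Metropolis-adjusted Langevin algorithm (MALA) should use steps of order $d^{-1/3}$ and accept 57.4% of them (Roberts & Rosenthal, 1998). Beskos et al. (2014) analyze SMC on product targets, and Patel et al. (2026) derive the optimal temperature schedule for a given family of invariant kernels. Le Fay et al. (2026) and Patel et al. (2026) obtain $\widetilde O(d^{3/2})$ cost bounds with MALA-based kernels on general strongly log-concave targets. In the performance model of Syed et al. (2024), the optimal cost has the same order with and without resampling.

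For unadjusted kernels, the existing guarantees are upper bounds for particular schedules. Zhang et al. (2021) prove an $O(T^{-1/2})$ variational gap after $T$ steps on a Gaussian model. Ge et al. (2020) and Guo et al. (2026) treat general targets, with estimators that do not correct for discretization. In practice, the kernels are tuned by stochastic gradient descent or by the greedy method of Kim et al. (2025). That paper also argues that SMC-LMC should scale better with $d$ than SMC-MALA, and supports this with a Gaussian experiment. Neither this prediction nor the greedy method can be judged without knowing what the best tuning achieves.

In this work, we determine the best tuning on non-Gaussian product targets.

| Sampler | Cost under the best tuning | Result |
|---|---|---|
| LMC, no resampling | $\approx19.02\,\Lambda^3d^2$, with $\Lambda$ explicit | Theorem 1 |
| LMC, standard resampling | $\Theta(d^{3/2})$ | Theorem 2 |
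| LMC, any branching rule | at least $d^{4/3-o(1)}$ | Theorem 3 |
| MALA, no resampling | $O(d^{4/3}\log d)$ | Proposition 2 |

The first two rows measure work-normalized variance. The last two count the moves needed for constant relative accuracy. Thus resampling saves a factor $\sqrt d$, but no tuning gives LMC a better exponent than MALA. We also solve the ideal greedy scheme asymptotically and show that it misses the optimal step size scale (Theorem 4).

## 2 Background

**Notation.** We write $\mu f$ for $\int f\,d\mu$. The constants $c,C>0$ may depend on the one-dimensional target, but not on $d$ or $T$. The Hermite polynomials are $H_1(\xi)=\xi$, $H_2(\xi)=\xi^2-1$ and $H_3(\xi)=\xi^3-3\xi$.

### 2.1 SMC with Langevin Monte Carlo

The target has density proportional to $\prod_{i=1}^de^{-V(x^i)}$, and the reference is standard Gaussian. The following assumption holds throughout.

**Assumption 1.** The function $V:\mathbb R\to\mathbb R$ is smooth and not quadratic. Its derivatives of order at least two are bounded, and $V''\ge\alpha$ for some $\alpha\in(0,1]$.

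All kernels and weights factorize over coordinates, so we define them in dimension one. Put
$$U=V-\tfrac{x^2}2,\qquad V_\lambda=\tfrac{x^2}2+\lambda U,\qquad \pi_\lambda\propto e^{-V_\lambda},\qquad K_{\lambda,h}(x,\cdot)=\mathcal N\big(x-hV_\lambda'(x),2h\big).$$

A *schedule* consists of temperatures $0=\lambda_0\le\dots\le\lambda_T=1$ and forward and backward kernels
$$K_t=K_{\lambda_t,h_t},\qquad L_{t-1}=K_{\lambda_t',k_t},\qquad h_t,k_t>0,\quad\lambda_t'\in[\lambda_{t-1},\lambda_t].$$
No smallness or regularity is required, and the schedule may depend on $d$ and $V$. This covers the usual choice $L_{t-1}=K_t$ and the *time-correct* choice $L_{t-1}=K_{\lambda_{t-1},h_{t-1}}$ of Kim et al. (2025). We also allow their first step, $L_0(y,\cdot)=\pi_0$. Write $\Delta_t=\lambda_t-\lambda_{t-1}$.

A particle moving from $x$ to $y$ at step $t$ has its weight multiplied by
$$G_t(x,y)=\frac{\pi_{\lambda_t}(y)L_{t-1}(y,x)}{\pi_{\lambda_{t-1}}(x)K_t(x,y)}.$$
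With this normalization, the final total weight $\widehat Z$ is the usual estimate divided by the true constant, so $\mathbb E\widehat Z=1$. The proposal path measure $Q$ runs the $K_t$ forward from $\pi_0$. The target path measure $P$ runs the $L_{t-1}$ backward from $\pi_1$.

### 2.2 Resampling and Cost

*Standard resampling* takes place at deterministic times, is unbiased, and returns $N$ equally weighted particles with the same total weight. We require the total weight at each of these times to converge to $1$ in probability as $N\to\infty$, as it does for multinomial resampling. The *work-normalized variance* is $T\sigma^2$, where
$$\sigma^2=\liminf_{N\to\infty}N\operatorname{Var}\widehat Z.$$
Without resampling, $\sigma^2=(1+\chi^2(P\|Q))^d-1$, and the limiting relative effective sample size (ESS) is $1/(1+\sigma^2)$.

A *branching rule* is much more general. It starts with one root of weight $1$. At each $t=0,\dots,T$, it replaces every particle by finitely many copies with nonnegative weights, preserving that particle's weight in conditional expectation. The copies then move independently. At $t=0$ they are drawn from $\pi_0^{\otimes d}$, and afterwards they are moved by $K_t^{\otimes d}$ and reweighted. The rule may use the entire past and any information about the target. Its *cost* is the expected total number of moves, including the initial draws. ESS-triggered resampling, look-ahead resampling and variable population sizes are all branching rules.

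## 3 Optimal Scaling

All proofs are in Appendix A.

### 3.1 A Speed Limit

Let $\mu_t$ and $J_t$ be the laws of $x_t$ and $(x_{t-1},x_t)$ under $P$. The mismatch at step $t$ is
$$z_t=\mathrm{TV}(J_t,\ \mu_{t-1}\otimes K_t),\qquad z_0=\mathrm{TV}(\mu_0,\pi_0).$$

**Proposition 1.** *For each $q\in(1,4/3)$ there is $c_q>0$ such that every schedule satisfies $\sum_{t=0}^Tz_t^{\,q}\ge c_q$.*

The exponent has a simple origin. Near a non-Gaussian target, a step of size $h$ has mismatch $z\gtrsim h^{3/2}$, because a Gaussian kernel cannot reproduce the skewness of the time reversal. The same step transports the marginal by at most about $\sqrt h\,z\lesssim z^{4/3}$. The transport bound is a discrete relative of the thermodynamic speed limit of Aurell et al. (2011).

### 3.2 Scaling without Resampling

Let $\psi_\lambda$ solve $\psi_\lambda''-V_\lambda'\psi_\lambda'=U-\pi_\lambda U$ with $\psi_\lambda'\in L^2(\pi_\lambda)$ and $\psi_\lambda(0)=0$. Define
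$$g(\lambda)=\pi_\lambda\big[(\psi_\lambda')^2\big],\qquad s(\lambda)=\tfrac16\pi_\lambda\big[(V_\lambda''')^2\big],\qquad\Lambda=\int_0^1g^{1/2}s^{1/6}\,d\lambda,\qquad\Xi=\frac{8\Lambda^{3/2}}{3^{3/4}}.$$
Here $g$ is the friction coefficient of Sivak & Crooks (2012). The coefficient $s$ measures what Sivak et al. (2013) call shadow work.

**Theorem 1.**

*(a) Taking the infimum over all schedules of length $T$,*
$$\lim_{T\to\infty}\sqrt T\,\inf\chi^2(P\|Q)=\Xi.$$

*(b) Let $x_*=1.5936\ldots$ minimize $(e^x-1)/x^2$ over $x>0$. Without resampling, the infimum over all $T$ and all schedules satisfies*
$$\lim_{d\to\infty}\frac{\inf T\sigma^2}{d^2}=\frac{e^{x_*}-1}{x_*^2}\,\Xi^2\approx19.02\,\Lambda^3.$$
*Along every sequence of schedules attaining this limit, the relative ESS tends to $e^{-x_*}=0.203\ldots$.*

**Optimal schedule.** The proof constructs the optimum, up to a regularization near $\lambda=0$. The temperatures are equally spaced for the length element $g^{1/2}s^{1/6}d\lambda$, and
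$$h_t=(\Lambda^2/3)^{1/4}\,s(\lambda_t)^{-1/3}\,T^{-1/2}.$$
Discretization then contributes one quarter of the weight variance. The shape of the step size schedule does not depend on the friction $g$.

### 3.3 Scaling with Resampling

**Theorem 2.** *The following hold for all sufficiently large $d$.*

*(a) Take $T=d$, $\lambda_t=t/T$, $h_t=d^{-1/2}$, and time-correct backward kernels for all $t\ge1$. Resample multinomially every $\lceil\alpha^{-1}\sqrt d\log35\rceil$ steps, merging an incomplete last interval with the previous one. Then, for every $N\ge1$,*
$$\operatorname{Var}\widehat Z\le\exp(C\sqrt d/N)-1.$$

*(b) Every schedule, with standard resampling at any set of times, satisfies $T\sigma^2\ge c\,d^{3/2}$.*

In particular, $O(d^{3/2}/\epsilon^2)$ moves give relative variance $\epsilon^2\le1$.

### 3.4 Comparison with Metropolis–Hastings Adjustment

**Theorem 3.** *Fix $\theta>0$ and let $d$ be sufficiently large. Any schedule and branching rule with $\mathbb P(\widehat Z\ge1/2)\ge3/4$ have cost at least $d^{4/3-\theta}$.*

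The next bound is the one suggested by the scaling of Roberts & Rosenthal (1998). We prove it so that the two samplers are compared under the same criterion.

**Proposition 2.** *AIS with one particle and $O(d^{4/3}\log d)$ lazy MALA steps achieves $\mathbb P(|\widehat Z-1|\le1/2)\ge3/4$ for all sufficiently large $d$.*

The predicted advantage of SMC-LMC therefore fails, at the level of exponents, for every target in Assumption 1. This does not contradict the experiment of Kim et al. (2025), whose Gaussian target has $s\equiv0$.

## 4 Analysis of Greedy Tuning

The ideal scheme of Kim et al. (2025) has no subsampling or regularization. It uses the time-correct backward kernel and, for $t\ge2$, chooses
$$h_t\in\operatorname*{arg\,min}_{h>0}\ \mathbb E_{\pi_{\lambda_{t-1}}\otimes K_{\lambda_t,h}}[-\log G_t].$$
On product targets this choice does not depend on $d$.

**Theorem 4.** *Suppose $\max_t\Delta_t=O(1/T)$ and $h_1$ has a finite positive limit as $T\to\infty$. Define*
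$$a(\lambda)=\tfrac14\pi_\lambda\big[5(V_\lambda''')^2+2(V_\lambda'')^3-V_\lambda'V_\lambda''V_\lambda'''\big].$$
*Then $a\ge3\alpha^3/8$ and, uniformly over $1\le t\le T$ for large $T$,*
$$h_t^{-3}=6\sum_{n\le t}a(\lambda_n)+O(t^{2/3}).$$
*Moreover, $\liminf_T\chi^2(P\|Q)>0$. Hence, without resampling, $\sigma^2\ge e^{cd}-1$ for all $d$ and all large $T$.*

The hypotheses cover the quadratic temperatures and the first step of Kim et al. (2025), for which $h_1\to2^{-1/2}$. The failure is not caused by the early steps, since the proof uses only those with $\lambda_t\ge1/2$. By Theorem 1, end-to-end optimization instead makes the variance vanish at rate $T^{-1/2}$.

## 5 Conclusions

We determined the optimal cost of SMC-LMC on non-Gaussian product targets, with and without resampling, and showed that its exponent cannot improve on that of MALA. The lower bounds concern this family of samplers. They do not cover kinetic kernels or learned drifts. We have also not shown that some branching rule attains the exponent $4/3$ with unadjusted moves.

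## A Theoretical Analysis

### A.1 Definitions and Basic Facts

**Mismatch.** Fix $p>4$. Call $F(x,y)$ *centered* if $\int F(x,y)K_t(x,dy)=0$ for all $x$. Set $e_0=z_0$ and
$$e_t=\sup\Big\{J_tF:\ F\text{ centered},\ \sup_x\textstyle\int|F|^pK_t(x,dy)\le1,\ J_t|F|^p\le1\Big\}.$$
Centered indicators give the first inequality below, and Hölder's inequality gives the second:
$$z_t\le e_t\le2z_t^{1-1/p}.\tag{1}$$

Start the forward chain at time $n$ from $\pi_{\lambda_n}$. Put $w_{n,t}=\prod_{i=n+1}^tG_i$ and $r_t=d\mu_t/d\pi_{\lambda_t}$. Then $A_t=w_{n,t}r_t(x_t)$ is the likelihood ratio of $P$ to this chain on $(x_n,\dots,x_t)$, so it is a martingale. Let $\delta_t=\mathbb E(A_t-A_{t-1})^2$. For centered $F$ we have $J_tF=\mathbb E[(A_t-A_{t-1})F]$. Hence
$$(J_tF)^2\le\delta_t\,\mathbb EF^2,\qquad e_t^2\le\delta_t.\tag{2}$$
Taking $n=0$ gives $\chi^2(P\|Q)\ge\sum_{t=0}^Te_t^2$.

**Test functions.** A test function is a Schwartz function. All estimates for test functions are uniform over bounded sets of Schwartz functions. We use the metric
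$$\rho(\mu,\nu)=\sup_{|u|\le1}\Big|\int e^{-x^2+iux}\,d(\mu-\nu)\Big|.$$
Convergence in $\rho$ to a probability measure is weak convergence, because these integrals identify vague limit points by analyticity in $u$.

Let $\mathcal A_\lambda\varphi=\varphi''-V_\lambda'\varphi'$. For small $h\ge0$, the function $K_{\lambda,h}\varphi=(e^{h\partial^2}\varphi)(x-hV_\lambda'(x))$ is smooth in $(\lambda,h)$ as an element of Schwartz space. It equals $\varphi+h\mathcal A_\lambda\varphi+O(h^2)$. Expanding further and using $\pi_\lambda(V_\lambda'f)=\pi_\lambda f'$ gives
$$\pi_\lambda K_{\lambda,h}\varphi=\pi_\lambda\varphi+\tfrac{h^2}2\pi_\lambda(V_\lambda''\varphi'')-\tfrac{h^3}3\pi_\lambda(V_\lambda'''\varphi''')+O(h^4).\tag{3}$$
This also holds when the derivatives of $\varphi$ grow polynomially. Finally,
$$\tfrac{d}{d\lambda}\pi_\lambda\varphi=-\operatorname{Cov}_{\pi_\lambda}(U,\varphi)=\pi_\lambda(\psi_\lambda'\varphi').\tag{4}$$

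### A.2 Analysis of One Step

Consider a step with a Langevin backward kernel. Drop the index $t$ and write $\mu^+=\mu_t$, $\mu=\mu_{t-1}$ and $J^0=\mu\otimes K$. Fix $\lambda_*\in(0,1)$ and let $\Gamma=\{\pi_\ell:\lambda_*\le\ell\le1\}$. We first rule out large steps.

**Lemma 1.** *If $\mu^+\to\pi_\ell\in\Gamma$ and $z\to0$ along a sequence of steps, then $h\to0$ and $k/h\to1$.*

*Proof.* Pass to a subsequence along which $\lambda,\lambda'$ converge and $h,k$ converge in $[0,\infty]$. Under both $J$ and $J^0$, the law of $y$ tends to $\pi_\ell$. Under $J^0$, $y$ is conditionally Gaussian with variance $2h$, so $h$ is bounded.

Suppose $k\to\infty$. Then $V_{\lambda'}'(y)+x/k\to0$ in $J$-probability, so $y$ is within $o(1)$ of a function of $x$. The same holds under $J^0$, which forces $h\to0$. Tightness of $y$ under $J^0$ then gives tightness of $x$. This contradicts $k\to\infty$.

We can therefore pass to the limit and obtain
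$$\mu(dx)K_{\lambda,h}(x,dy)=\pi_\ell(dy)K_{\lambda',k}(y,dx).$$
If one limiting step size is zero, this measure lies on the diagonal, so both are zero. If both are positive, applying $\partial_x\partial_y\log$ to the densities gives
$$\frac{1-hV_\lambda''(x)}{h}=\frac{1-kV_{\lambda'}''(y)}{k}\qquad\text{for all }x,y.$$
Since $V$ is not quadratic, $\lambda=\lambda'=0$. Setting $x=0$ in the densities now shows that $\pi_\ell$ is Gaussian, which is false. Thus $h,k\to0$.

Finally, $(y-x)/\sqrt{2k}$ under $J$ and $(y-x)/\sqrt{2h}$ under $J^0$ both tend to $\mathcal N(0,1)$. Since $z\to0$, we get $k/h\to1$. ∎

Put $\varepsilon=\sqrt{2h}$ and $\xi=(y-x+hV_\lambda'(x))/\varepsilon$.

**Lemma 2.** *There is $\eta>0$ such that, whenever $\rho(\mu^+,\Gamma)\le\eta$ and $e\le\eta$, the following hold for test functions $f,\varphi$.*

*(a) $\frac12\le k/h\le2$, $\ |k/h-1|\le C(e+h)$, and $h^{3/2}\le Ce$.*

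*(b) $|\mu^+(f'-V_\lambda'f)|\le C(e/\sqrt h+\Delta)$ and $|\mu^+\varphi-\mu\varphi|\le C\min\{h,\ \sqrt h\,e+h\Delta\}$.*

*(c) $J[f(x)H_3(\xi)]=\frac12\varepsilon^3\mu^+(fV_\lambda''')+O\big(e(e+h+\Delta)\big)$.*

*Proof.* By Lemma 1 and compactness of $\Gamma$, a small $\eta$ makes $h$ small and $\kappa=\sqrt{k/h}$ close to $1$. Under $J$, with $\zeta$ standard normal and independent of $y$,
$$x=y+\varepsilon\kappa\zeta-\tfrac12\varepsilon^2\kappa^2V_{\lambda'}'(y),\qquad\xi=-\kappa\zeta+\tfrac\varepsilon2\big(\kappa^2V_{\lambda'}'(y)+V_\lambda'(x)\big).$$
Let $I_n(y)=\mathbb E_J[f(x)H_n(\xi)\mid y]$. Since $|y|\le C(1+|x|+|\zeta|)$ and $f$ is Schwartz, the derivatives of $I_n$ in $(\varepsilon,\kappa,\lambda,\lambda')$ are bounded uniformly in $y$. For the same reason, a fixed multiple of $f(x)H_n(\xi)$ is admissible in the definition of $e$. Thus
$$|\mu^+I_n|\le Ce,\qquad n=1,2,3.\tag{5}$$

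Put $b=(V_\lambda'+V_{\lambda'}')/2$ and $Sf=f'-bf$, and define
$$u=-\kappa^2f'+\tfrac12(\kappa^2V_{\lambda'}'+V_\lambda')f=-Sf+O(|\kappa^2-1|).$$
Replacing $(\varepsilon,\zeta)$ by $(-\varepsilon,-\zeta)$ shows that $I_n$ has the parity of $n$ in $\varepsilon$. Taylor expansion gives
$$\begin{aligned}
I_1&=\varepsilon u+O(\varepsilon^3),\\
I_2&=(\kappa^2-1)f+\varepsilon^2\big[S^2f-\tfrac12(\lambda-\lambda')U''f+O(|\kappa^2-1|+h)\big],\\
I_3&=3(\kappa^2-1)\varepsilon u+\varepsilon^3\big[\tfrac12fV_\lambda'''-S^3f+O(|\kappa^2-1|+|\lambda-\lambda'|+h)\big].
\end{aligned}\tag{6}$$
To check the brackets, set $\kappa=1$. With all functions evaluated at $y$,
$$\xi=-(1-\tfrac12\varepsilon^2V_\lambda'')\zeta+\varepsilon b+\tfrac14\varepsilon^3(V_\lambda'''\zeta^2-V_{\lambda'}'V_\lambda'')+O(\varepsilon^4).$$
The $\varepsilon^2$ coefficient of $I_2$ is then $f''-2bf'+(b^2-V_\lambda'')f$. The $\varepsilon^3$ coefficient of $I_3$ is
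$$-f'''+3bf''-3(b^2-V_\lambda'')f'+\big(b^3-3bV_\lambda''+\tfrac32V_\lambda'''\big)f.$$
Both agree with (6).

Applying (5) with $n=2$ and $f=e^{-x^2}$ gives $|\kappa^2-1|\le C(e+h)$. The case $n=1$ then gives
$$|\mu^+(Sf)|\le C(e/\sqrt h+h).\tag{7}$$

Suppose $h^{3/2}\le Ce$ fails for every $\eta$ and $C$. Then there is a sequence with $\mu^+\to\pi_\ell\in\Gamma$, $h\to0$ and $e=o(h^{3/2})$. Along it, $(\kappa^2-1)/\varepsilon^2$ is bounded, and (7) gives $\mu^+(S^jf)\to0$ for $j=1,2,3$.

Choose $f$ with $\pi_\ell f=0$ and $\pi_\ell(U''f)\ne0$. Then $\mu^+I_2/\varepsilon^2\to0$ implies $\lambda-\lambda'\to0$. Next, $\pi_\ell(Sf)\to0$ for all $f$ implies $\lambda\to\ell$. Finally, $\mu^+I_3/\varepsilon^3\to0$ implies $\pi_\ell(fV_\ell''')=0$ for all $f$. This is false, which proves (a).

By (a), the right side of (7) is $O(e/\sqrt h)$. Together with $\mu\varphi-\mu^+\varphi=k\mu^+(\mathcal A_{\lambda'}\varphi)+O(h^2)$, this proves (b). For (c), insert the bounds $\varepsilon\mu^+u=O(e)$, $\varepsilon^3\mu^+(S^3f)=O(he)$ and $\varepsilon^3=O(e)$ into (6). ∎

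### A.3 Proof of Proposition 1

We show that every schedule with small mismatch must follow the annealing path.

**Lemma 3.** *Consider a sequence of schedules with $\mathcal E=\sum_{t=0}^Te_t^2\to0$. Eventually there are a time $t_0$ and a set $\mathcal R\subset(t_0,T]$ of regular steps with the following properties.*

*(a) Lemma 2 applies to all $t>t_0$, and $\max_{t>t_0}h_t\to0$. These steps include all those with $\lambda_t\ge\lambda_*$.*

*(b) Uniformly over $\mathcal R$, $\Delta_t\to0$ and $\rho(\mu_t,\pi_{\lambda_t})\to0$.*

*(c) For $\lambda_*\le\ell<\ell'\le1$ and every test function $\varphi$,*
$$\sum_{t\in\mathcal R,\ \lambda_t\in[\ell,\ell']}(\mu_t\varphi-\mu_{t-1}\varphi)\longrightarrow\pi_{\ell'}\varphi-\pi_\ell\varphi.$$

*Proof.* A weak limit of Gaussians is Gaussian or a point mass. We can therefore decrease $\eta$ so that every Gaussian is at distance more than $2\eta$ from $\Gamma$. The law $\mu_0$ is within $z_0$ of a Gaussian in total variation. If $L_0(y,\cdot)=\pi_0$, then $\mu_1$ is also within $z_1$ of some Gaussian $K_1(x,\cdot)$.

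Hence there is a last time $t_0$ with $\rho(\mu_{t_0},\Gamma)>\eta$, and every later step has a Langevin backward kernel. Lemma 2 applies to these steps and gives $h_t\le C\mathcal E^{1/3}$. Their backward drifts are contractions, so the second moments of $\mu_t$ for $t\ge t_0$ are uniformly bounded.

Put $\theta=\mathcal E^{1/4}$. Call $t>t_0$ regular if $e_t\le\theta\sqrt{h_t}$ and $\Delta_t\le\theta$. By Lemma 2(b), any limit point $(\mu,\lambda)$ of $(\mu_t,\lambda_t)$ along regular steps satisfies $\mu(f'-V_\lambda'f)=0$ for all $f$. Thus $\mu=\pi_\lambda$, which proves (b).

The other steps after $t_0$ have total size
$$\sum h_t\le\mathcal E/\theta^2+C\mathcal E^{1/3}/\theta\to0.$$
By Lemma 2(b), they move the marginal by $o(1)$ in total, and each regular step moves it by $o(1)$. It follows from (b) that the temperatures of consecutive regular steps differ by $o(1)$, and that the last one tends to $1$. The first one is eventually below $\lambda_*$, because $\rho(\mu_{t_0},\Gamma)>\eta$. This completes (a), and (c) follows by telescoping. ∎

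Suppose now that $\sum_te_t^{4/3}\to0$ along some sequence of schedules. By Lemma 2, the sum in Lemma 3(c) is at most $C\sum e_t^{4/3}+C\max_{t>t_0}h_t$ in absolute value, and this tends to zero. Since $\pi_\ell\ne\pi_{\ell'}$, that is impossible. Therefore every schedule satisfies
$$\sum_{t=0}^Te_t^{4/3}\ge c.\tag{8}$$
Proposition 1 follows from (1), with $p$ chosen so that $q=\frac43(1-1/p)$. ∎

### A.4 Weights of Smooth Schedules

Put $\tau=T^{-1/2}$. A *smooth schedule* has $\lambda_t=\bar\lambda(t/T)$ and $h_t=\tau\bar h(t/T)$, for fixed smooth functions $\bar\lambda$ and $\bar h>0$ on $[0,1]$. It uses time-correct backward kernels for all $t\ge1$. Let $\xi_t$ be the Gaussian noise of forward step $t$, and define the martingale differences
$$D_t=\frac{\Delta_t}{h_t}\sqrt{2h_t}\,\psi_{\lambda_t}'(x_{t-1})\,\xi_t+\frac{(2h_t)^{3/2}}{12}V_{\lambda_t}'''(x_{t-1})H_3(\xi_t).$$

**Lemma 4.** *Fix $q\ge2$ and a smooth schedule. For large $T$, all $n<t$, and $x_n\sim\pi_{\lambda_n}$,*
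$$\Big\|\log w_{n,t}-\sum_{i=n+1}^tD_i\Big\|_q\le C_q\tau,\qquad\mathbb Ew_{n,t}^q\le C_q.$$

*Proof.* The formula
$$\psi_\lambda'(x)=-\int_0^\infty\big(U(x+v)-\pi_\lambda U\big)e^{V_\lambda(x)-V_\lambda(x+v)}dv$$
and its reflection show that all derivatives of $\psi_\lambda(x)$ in $(\lambda,x)$ grow at most polynomially. The chain has uniformly bounded moments of all orders, because its drift contracts.

For one step, put $\omega=y-x=\varepsilon\xi-hV_\lambda'(x)$. Direct calculation gives
$$\log G=-\Delta\big(U(x)-\pi_\lambda U\big)+E(x,\omega)+\tfrac h4\big(V_\lambda'(x)^2-V_\lambda'(y)^2\big)+\Upsilon+O(\Delta^2),\tag{9}$$
where
$$\begin{aligned}
E(x,\omega)&=V_\lambda(x)-V_\lambda(x+\omega)+\tfrac\omega2\big(V_\lambda'(x)+V_\lambda'(x+\omega)\big),\\
\Upsilon&=\tfrac12\log\tfrac hk-\big(\tfrac hk-1\big)\tfrac{\omega^2}{4h}-\tfrac\Delta2\omega U'(y)+\tfrac14\big(hV_\lambda'(y)^2-kV_{\lambda'}'(y)^2\big).
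\end{aligned}$$

*The expansion.* Call a term negligible if it is $O(\tau^2)$ and its conditional mean given $x$ is $O(\tau^3)$, up to polynomial factors in $(x,\xi)$. By Burkholder's inequality, a sum of at most $T$ negligible terms is $O(\tau)$ in $L^q$. Since $\Delta$ and $h/k-1$ are $O(\tau^2)$, the term $\Upsilon$ is negligible.

We have $E=\frac1{12}V_\lambda'''\omega^3+\frac1{24}V_\lambda''''\omega^4+\cdots$, with conditional mean $\frac12h^2\mathcal A_\lambda V_\lambda''+O(h^3)$. Using $\xi^3=H_3(\xi)+3\xi$ and the equation for $\psi_\lambda$, we obtain, up to negligible terms,
$$\begin{aligned}
E&=\tfrac{\varepsilon^3}{12}V_\lambda'''(x)H_3(\xi)+\tfrac h2\big(V_\lambda''(y)-V_\lambda''(x)\big),\\
-\Delta\big(U(x)-\pi_\lambda U\big)&=\tfrac\Delta h\varepsilon\psi_\lambda'(x)\xi-\tfrac\Delta h\big(\psi_\lambda(y)-\psi_\lambda(x)\big).
\end{aligned}$$
So $\log G_t=D_t+\Theta_t(x_t)-\Theta_t(x_{t-1})$ up to a negligible term, where
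$$\Theta_t=\tfrac h2V_\lambda''-\tfrac h4(V_\lambda')^2-\tfrac\Delta h\psi_\lambda.$$
Up to polynomial factors, $\Theta_t=O(\tau)$ and $\Theta_{t+1}-\Theta_t=O(\tau^3)$. Summation by parts proves the first claim.

*The moments.* We have $|\partial_\omega E|\le C\min(\omega^2,|\omega|)$. Hence
$$E(x,\omega)\le E(x,\varepsilon\xi)+C\min(h^2\xi^4,h\xi^2)+Ch^2(1+x^2).$$
Also $|\Upsilon|\le C\tau^2(1+x^2+\xi^2)$. Summing (9), and telescoping its third term, gives
$$\log w_{n,t}\le C+C\tau x_n^2+\sum_iX_i+C\tau^2\sum_ix_i^2,$$
where $|X_i|\le C\tau\xi_i^2$ and $X_i$ has conditional mean $O(\tau^2)$, uniformly in the past.

By Hölder's inequality, it suffices to bound any fixed exponential moment of each random term. The first is handled by the Gaussian tails of $x_n$. For the second, $\mathbb E[e^{qX_i}\mid\text{past}]\le1+C_q/T$.

For the third, let $F=(\tau^2\sum x_i^2)^{1/2}$, which has bounded mean. A change in $\xi_i$ affects $x_j$ with a factor at most $C\sqrt\tau(1-c\tau)^{j-i}$. A change in $x_n$ affects it with a factor at most $(1-c\tau)^{j-n}$. By Young's convolution inequality, $F$ is a $C\sqrt\tau$-Lipschitz function of $(x_n,\xi_{n+1},\dots,\xi_t)$. This vector is strongly log-concave, so Gaussian concentration bounds $\mathbb Ee^{AF^2}$ for each fixed $A$ and large $T$. ∎

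### A.5 Proof of Theorem 1

**Upper bound in (a).** Take a smooth schedule. Each $K_{\lambda,h}$ contracts $W_2$ by the factor $1-\alpha h$. Synchronous coupling of stationary diffusions gives $W_2(\pi_\lambda K_{\lambda,h},\pi_\lambda)\le Ch^{3/2}$ and $W_2(\pi_\lambda,\pi_{\lambda'})\le C|\lambda-\lambda'|$. Thus the law of $x_t$ under $Q$ is within $O(\sqrt\tau)$ of $\pi_{\lambda_t}$ in $W_2$. With the uniform moment bounds, this gives
$$\mathbb ED_t^2=2g(\lambda_t)\Delta_t^2/h_t+2s(\lambda_t)h_t^3+o(\tau^3).$$

Let $w=w_{0,T}$. Lemma 4 and Burkholder's inequality give $\|\log w\|_6=O(\sqrt\tau)$. The moment bound in Lemma 4 then gives $\mathbb E(w-1)^2=\mathbb E(\log w)^2+O(\tau^{3/2})$. Therefore
$$\sqrt T\,\chi^2(P\|Q)\longrightarrow2\int_0^1\Big[\frac{g(\bar\lambda)(\bar\lambda')^2}{\bar h}+s(\bar\lambda)\bar h^3\Big]du.$$

For $\theta>0$, put $s_\theta=s+\theta$ and $\Lambda_\theta=\int g^{1/2}s_\theta^{1/6}$. Choose
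$$\bar\lambda'=\Lambda_\theta\,g^{-1/2}s_\theta^{-1/6},\qquad\bar h=(\Lambda_\theta^2/3)^{1/4}s_\theta^{-1/3}.$$
The first term of the integrand equals $3(\Lambda_\theta^2/3)^{3/4}$, and the second is at most $(\Lambda_\theta^2/3)^{3/4}$. Letting $\theta\to0$ gives the bound $\Xi$.

**Lower bound in (a).** Take any sequence of schedules with $T\to\infty$ and $\sqrt T\chi^2(P\|Q)\to A<\infty$. Define $\delta_t$ with $n=0$. Hölder's inequality gives
$$\sum_{t\ge1}e_t^{4/3}\le\sum_{t\ge1}\delta_t^{2/3}\le A^{2/3}+o(1).\tag{10}$$
Lemma 3 applies. Fix nonzero test functions $\varphi$ and $f$. At a regular step, consider the centered functions
$$F_1=\frac{\varphi(y)-K\varphi(x)}\varepsilon,\qquad F_3=f(x)H_3(\xi).$$
Since $\mathrm{TV}(P,Q)\to0$, Lemma 3(b) gives
$$\mathbb E_QF_1^2=\pi_\lambda[(\varphi')^2]+o(1),\qquad\mathbb E_QF_3^2=6\pi_\lambda f^2+o(1),\qquad\mathbb E_QF_1F_3=o(1).$$

Put $m_t=\frac\varepsilon2JF_1=\frac12\mu^+(I-LK)\varphi$. We use the identity
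$$I-LK=2(I-L)-(I-L)^2+L(L-K)$$
and the expansions
$$(I-L)^2\varphi=k^2\mathcal A_{\lambda'}^2\varphi+O(h^3),\qquad(L-K)\varphi=(k-h)\big(\mathcal A_\lambda\varphi+O(h)\big)+O(h\Delta).$$
Both $\mu^+(\mathcal A_{\lambda'}^2\varphi)$ and $\mu(\mathcal A_\lambda\varphi)$ are $o(1)$, by Lemma 3(b). So Lemma 2(a) gives
$$m_t=\mu_t\varphi-\mu_{t-1}\varphi+o(e_t^{4/3})+O(h_t\Delta_t).$$
By (10), the errors sum to $o(1)$. Thus Lemma 3(c) also holds with $m_t$ as the summand.

Put $\hat s(\lambda)=[\pi_\lambda(fV_\lambda''')]^2/(6\pi_\lambda f^2)$. Apply (2) to linear combinations of $F_1$ and $F_3$. The error in Lemma 2(c) is $o(\sqrt{\delta_t})$, so
$$\delta_t\ge(2-o(1))\Big[\frac{m_t^2}{h_t\,\pi_{\lambda_t}[(\varphi')^2]}+\hat s(\lambda_t)h_t^3\Big].$$
The inequality $a/h+bh^3\ge4(a/3)^{3/4}b^{1/4}$ eliminates the step size:
$$\delta_t^{2/3}\ge\Big(\frac4{\sqrt3}-o(1)\Big)\frac{|m_t|\,\hat s(\lambda_t)^{1/6}}{\|\varphi'\|_{L^2(\pi_{\lambda_t})}}.\tag{11}$$

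Place mass $\delta_t^{2/3}$ at $\lambda_t$ for each $t\in\mathcal R$, and let $\mathfrak m$ be a weak limit point of these measures. By (10), its total mass is at most $A^{2/3}$. Sum (11) over $\lambda_t\in[\ell,\ell']$ and use (4). For every $\ell\in[\lambda_*,1)$, this gives
$$\liminf_{\ell'\downarrow\ell}\frac{\mathfrak m([\ell,\ell'])}{\ell'-\ell}\ge\frac4{\sqrt3}\,\frac{|\pi_\ell(\psi_\ell'\varphi')|}{\|\varphi'\|_{L^2(\pi_\ell)}}\,\hat s(\ell)^{1/6}.$$
Test functions are dense in $L^2(\pi_\ell)$, and so are their derivatives. The supremum of the right side over $\varphi$ and $f$ is therefore $\frac4{\sqrt3}g(\ell)^{1/2}s(\ell)^{1/6}$. Lebesgue differentiation, followed by $\lambda_*\to0$, gives $A^{2/3}\ge4\Lambda/\sqrt3$. This is $A\ge\Xi$.

**Part (b).** For bounded $T$, (2) and (8) bound $\chi^2(P\|Q)$ away from zero, so $\sigma^2$ is exponential in $d$. We may therefore assume $T\to\infty$. Put $x=\log(1+\sigma^2)$. Part (a) gives $x\ge(1-o(1))\,d\,\Xi/\sqrt T$, and hence
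$$T\sigma^2\ge(1-o(1))\,\Xi^2d^2\,\frac{e^x-1}{x^2}.$$
The function $(e^x-1)/x^2$ has the unique minimizer $x_*$ and diverges at $0$ and $\infty$. This proves the lower bound and the ESS limit. Near-optimal schedules of length $\lceil(\Xi d/x_*)^2\rceil$ attain the bound. ∎

### A.6 Proof of Theorem 2

An *epoch* is an interval between consecutive resampling times, with $0$ and $T$ included as endpoints.

**Part (a).** Here we work in dimension $d$. There are $R\le\sqrt d$ epochs, each of $O(\sqrt d)$ steps. For epoch $j$, let $W_j$ be its weight, $X_j$ its final state, $\Pi_j$ its final target, and $\mathcal B_j$ the composition of its backward kernels.

*Step 1: epoch weights.* Start the epoch from $\Pi_{j-1}$. By Lemma 4, its one-dimensional weight $w$ has $\|\log w\|_4=O(\tau)$ and bounded moments. Since $\mathbb Ew=1$, Taylor's formula gives $\mathbb Ew^{35}\le1+C\tau^2$. As $\tau^2=1/d$,
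$$\mathbb EW_j^{35}\le C.\tag{12}$$

*Step 2: hypercontractivity.* We adapt the argument of Gross (1975). Related ideas were used for SMC by Schweizer (2012) and for LMC by Vempala & Wibisono (2019).

Consider the log-Sobolev inequality $\operatorname{Ent}_\nu f^2\le2c\,\nu|\nabla f|^2$. Each $\Pi_j$ satisfies it with $c=2/\alpha$. A backward step multiplies $c$ by $(1-\alpha h)^2$ and then adds at most $2h$. So $c=2/\alpha$ remains valid throughout the step. We claim that, for any such $\nu$,
$$\|\mathcal B_jf\|_{L^{q'}(\nu)}\le\|f\|_{L^q(\nu\mathcal B_j)}\qquad\text{if }\ 0<q'-1\le35(q-1).\tag{13}$$

The drift maps preserve these norms. During a Gaussian convolution, take $f$ positive, smooth and bounded, and let $\nu_u=\nu e^{u\nabla^2}$ and $f_u=e^{(h-u)\nabla^2}f$. The derivative of $\log\|f_u\|_{L^{q(u)}(\nu_u)}$ has the sign of
$$4(q-1)\,\nu_u|\nabla f_u^{q/2}|^2+\dot q\operatorname{Ent}_{\nu_u}f_u^q.$$
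This is nonnegative when $\dot q=-\alpha(q-1)$. The step sizes in an epoch sum to at least $\alpha^{-1}\log35$, which proves (13).

*Step 3: backward marginals.* Let $r_{j,k}=\mathbb E[W_{j+1}\cdots W_k\mid X_j]$. This is the density of $\Pi_k\mathcal B_k\cdots\mathcal B_{j+1}$ relative to $\Pi_j$. We have $r_{j-1,k}=r_{j-1,j}\,\mathcal B_j^*r_{j,k}$, where the adjoint is taken between $\Pi_j\mathcal B_j$ and $\Pi_j$.

Apply Cauchy–Schwarz, then (12) and the dual of (13) with $(q,q')=(36/35,2)$:
$$\|r_{j-1,k}\|_{L^{18}(\Pi_{j-1})}\le\big(\Pi_{j-1}r_{j-1,j}^{35}\big)^{1/36}\|\mathcal B_j^*r_{j,k}\|_{L^{36}(\Pi_j\mathcal B_j)}\le C\|r_{j,k}\|_{L^2(\Pi_j)}.$$
Since $\Pi_jr_{j,k}=1$, interpolation bounds the last norm by $\|r_{j,k}\|_{L^{18}(\Pi_j)}^{9/17}$. Starting from $r_{k,k}=1$, we conclude that $\|r_{j,k}\|_{L^{18}(\Pi_j)}\le C$ for all $j\le k$.

*Step 4: the second moment.* In a double sum over the particles of an epoch, a fraction $1/N$ of the pairs coincide. The other pairs are conditionally independent. Iterating this gives the expansion of Cérou et al. (2011):
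$$\mathbb E\widehat Z^2=\sum_{S\subset\{1,\dots,R\}}N^{-|S|}(1-N^{-1})^{R-|S|}\ \mathbb E_P\prod_{j\in S}f_j.$$
Here $f_j=W_j\,r_{j,j^+-1}(X_j)$, and $j^+$ is the next element of $S$, or $R+1$ if there is none. By Steps 1 and 3,
$$\mathbb E_Pf_j^8=\mathbb E\big[W_j^9\,r_{j,j^+-1}^8\,r_{j,R}\big]\le(\mathbb EW_j^{17})^{1/2}\,\Pi_j\big(r_{j,j^+-1}^{16}r_{j,R}^2\big)^{1/2}\le C.$$

Suppose first that $S$ has no two consecutive elements. Put $\phi_j(X_j)=\mathbb E_P[\prod_{i\in S,\,i\le j}f_i\mid X_j]$. For $j\in S$, with norms under $P$, (13) gives
$$\|\phi_j\|_2\le\|f_j\|_4\,\|\mathcal B_{j-1}\phi_{j-2}\|_4\le\|f_j\|_4\,\|\phi_{j-2}\|_2,$$
where the last factor is $1$ if $j=1$. For $j\notin S$, we have $\|\phi_j\|_2\le\|\phi_{j-1}\|_2$. So the expectation of the product is at most $\prod\|f_j\|_4$.

For general $S$, split it by parity, use Cauchy–Schwarz, and apply this bound to the $f_j^2$. This gives $\mathbb E_P\prod_Sf_j\le\prod_S\|f_j\|_8\le C^{|S|}$. Hence $\mathbb E\widehat Z^2\le(1+C/N)^R$, which proves (a).

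**Part (b).** *Step 1: variance decomposition.* With particles $\mathbf x_i$ and weights $w_i$, the process
$$M_t=\sum_iw_i\,r_t^{\otimes d}(\mathbf x_i)\tag{14}$$
is a martingale through both moves and resampling, and $M_T=\widehat Z$.

For epoch $j=(n,n']$, define $A_t$ as in §A.1. Put
$$b_j=\chi^2(\mu_n\|\pi_{\lambda_n}),\qquad\beta_j=\mathbb E(A_{n'}-A_n)^2\ge\sum_{n<t\le n'}e_t^2,\qquad a_j=b_j+\beta_j.$$
The conditional variance that this epoch adds to $M$ is $(\widehat Z_n/N)\sum_iw_iv(\mathbf x_i)$. Here $\widehat Z_n$ is the total weight, and $v$ is the conditional variance of $A_{n'}^{\otimes d}$ given the starting point. Independence of the coordinates gives
$$v_j:=\pi_{\lambda_n}^{\otimes d}v=\sum_{m=1}^d\binom dm\beta_j^m(1+b_j)^{d-m}.$$

The weighted particles have mean measure $\pi_{\lambda_n}^{\otimes d}$, and $\widehat Z_n\to1$ in probability. Truncating $v$ and letting $N\to\infty$ therefore gives
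$$\sigma^2\ge\big[(1+\chi^2(\mu_0\|\pi_0))^d-1\big]+\sum_jv_j,$$
where the bracket comes from the initial draws. For $d\ge2$, we have both $v_j\ge(1+\beta_j)^d-1$ and $v_j\ge d\beta_j(1+\frac{d-1}2a_j)\ge d^{3/2}\beta_j\sqrt{a_j}$. Hence
$$\sigma^2\ge\sum_{t=0}^T\big[(1+e_t^2)^d-1\big],\qquad\sigma^2\ge d^{3/2}\sum_j\beta_j\sqrt{a_j}.\tag{15}$$

Suppose that $T\sigma^2=o(d^{3/2})$ along a sequence with $d\to\infty$. The first bound in (15) gives $\max e_t^2\le C\log d/d$. Then (8) gives $T\ge c(d/\log d)^{2/3}$. So $\sum e_t^2\le\sigma^2/d\to0$, and Lemma 3 applies. The second bound gives
$$T\sum_j\beta_j\sqrt{a_j}\to0.\tag{16}$$

*Step 2: first-order transport vanishes.* We claim that, for every test function $\varphi$,
$$\sum_{t>t_0}h_t\,|\mu_t(\mathcal A_{\lambda_t'}\varphi)|\to0.\tag{17}$$
Let epoch $j=(n,n']$ contain $n_j$ steps after $t_0$, of total size $u_j$. Let $Y_j$ be its contribution to (17), and put $\Delta^j=\lambda_{n'}-\lambda_n$. Lemma 2 gives
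$$Y_j\le C\sqrt{u_j\beta_j}+o(1)\Delta^j,\qquad u_j^3\le n_j^2\sum h_t^3\le Cn_j^2\beta_j.\tag{18}$$

Fix $u_*\in(0,1)$, and suppose that $u_j\le u_*$ and $n\ge t_0$. Since $\pi_{\lambda_n}(\mathcal A_{\lambda_n}\varphi)=0$, we have $|\mu_n(\mathcal A_{\lambda_n}\varphi)|\le C\sqrt{b_j}$. By Lemma 2(b), this integral changes by at most $C(\sqrt{\beta_j}+\Delta^j)$ during the epoch. Hence $Y_j\le Cu_j\sqrt{a_j}+Cu_*\Delta^j$. Combining this with (18) by a geometric mean gives
$$Y_j\le C(u_*)\,u_j^{3/4}\beta_j^{1/4}a_j^{1/4}+(Cu_*+o(1))\Delta^j.$$
For $u_j>u_*$, the same bound follows directly from (18). At most one contributing epoch remains, and it has $Y_j\le Cu_*$.

By (18), Cauchy–Schwarz and (16),
$$\sum_ju_j^{3/4}\beta_j^{1/4}a_j^{1/4}\le C\sum_j\big(n_j\beta_j\sqrt{a_j}\big)^{1/2}\le C\Big(T\sum_j\beta_j\sqrt{a_j}\Big)^{1/2}\to0.$$
Letting $u_*\to0$ proves (17).

*Step 3: discretization bias cannot supply the transport.* We have $\pi_\lambda(V_\lambda''\varphi'')=\pi_\lambda(p_\lambda\varphi)$, where
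$$p_\lambda=V_\lambda''''-2V_\lambda'V_\lambda'''+V_\lambda''\big((V_\lambda')^2-V_\lambda''\big).$$
This is a polynomial in $\lambda$, with $p_0=x^2-1$. If $p_\lambda$ belonged to $\operatorname{span}\{1,U\}$ for all $\lambda\in(\lambda_*,1)$, then so would $p_0$, and $U$ would be quadratic. So $p_\ell\notin\operatorname{span}\{1,U\}$ for some $\ell\in(\lambda_*,1)$.

By (4), we can then choose $\varphi$ and $\ell'>\ell$ such that $\pi_\lambda(V_\lambda''\varphi'')>0$ and $\frac d{d\lambda}\pi_\lambda\varphi>0$ on $[\ell,\ell']$. At regular steps, (3) gives
$$\mu_t\varphi-\mu_{t-1}\varphi=-k_t\mu_t(\mathcal A_{\lambda_t'}\varphi)-\tfrac12k_t^2\big[\pi_{\lambda_t}(V_{\lambda_t}''\varphi'')+o(1)\big].$$
By (17), the sum over regular steps with $\lambda_t\in[\ell,\ell']$ has nonpositive limit superior. By Lemma 3(c), its limit is positive. This contradiction proves (b). ∎

### A.7 Proof of Theorem 3

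We use the martingale (14). Webber et al. (2020) use a related martingale to bound the variance of splitting schemes. We need a bound in probability, so we study $e^{-M}$ instead.

Let $N_t$ be the expected number of moves at step $t$, and let $\mathcal C=\sum N_t$. We may assume $\mathcal C\le d^2$. Some particle survives with probability at least $3/4$, so $\mathcal C\ge\frac34(T+1)$.

After branching at step $t$, the martingale has the value $\widetilde M_t=\sum_iu_i$, where $u_i=w_ir_{t-1}^{\otimes d}(\mathbf x_i)$. The particles weighted by $u_i$ have mean measure $\mu_{t-1}^{\otimes d}$. After the moves, $M_t=\sum_iu_iY_i$. Here $Y_i$ is the likelihood ratio of the forward conditional of $J_t^{\otimes d}$ to $K_t^{\otimes d}$. The $Y_i$ are conditionally independent with mean one. At $t=0$, read $u_i=w_i$ and $Y_i=r_0^{\otimes d}$.

The hypothesis and Jensen's inequality give
$$\mathbb E\min(\widetilde M_t,1)\ge\mathbb E\min(M_t,1)\ge3/8.\tag{19}$$

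**Typical particles.** Call $t$ *large* if $z_t\ge32/d$. Let $z_t(x)$ be the total variation distance between the two conditionals given $x$, so that $\mu_{t-1}z_t(\cdot)=z_t$. Call $\mathbf x$ *typical* if $\sum_{m=1}^dz_t(x^m)\ge dz_t/2$. At $t=0$, every copy is typical.

At a large step, Chebyshev's inequality shows that the atypical points have mass at most $1/8$. The Hellinger affinity is multiplicative and is at most $e^{-\mathrm{TV}^2/2}$. So every typical particle satisfies, conditionally on the past,
$$\mathbb E\sqrt{Y_i}\le e^{-\gamma_t},\qquad\gamma_t=dz_t^2/8.$$

**No single mismatch is too large.** We have
$$\min(M_t,1)\le\sum_{\rm typical}\sqrt{u_iY_i}+\sum_{\rm atypical}u_iY_i.$$
Taking expectations and using (19) gives $3/8\le e^{-\gamma_t}\sqrt{N_t}+1/8$. Thus $\gamma_t\le\log(4d)$.

**The mismatches add up.** The inequality $e^{-v}-1+v\ge\frac13\min(v^2,|v|)$ gives
$$\mathbb Ee^{-u(Y-1)}\ge1+\tfrac13\min(u,u^2)\,\mathbb E(\sqrt Y-1)^2$$
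whenever $Y\ge0$ has mean one. By conditional independence,
$$\mathbb Ee^{-M_t}-\mathbb Ee^{-\widetilde M_t}\ge c(1-e^{-\gamma_t})\,\mathbb E\Big[\mathbf 1\{\widetilde M_t\le8\}\sum_{\rm typical}u_i^2\Big].$$
By (19) and Markov's inequality, $\mathbb E[\widetilde M_t;\widetilde M_t\le8]\ge1/4$. Typical particles contribute at least $1/8$ to this. By Cauchy–Schwarz, the last expectation in the display is at least $1/(64N_t)$.

The quantity $\mathbb Ee^{-M}$ never decreases and is at most $1$. Also $1-e^{-\gamma_t}\ge c\gamma_t/\log d$. Summing over large steps gives
$$\sum_{t\text{ large}}\frac{z_t^2}{N_t}\le\frac{C\log d}d.$$

**Conclusion.** By Cauchy–Schwarz, $\sum_{\rm large}z_t\le C(\mathcal C\log d/d)^{1/2}$. Each $z_t$ is at most $C(\log d/d)^{1/2}$. Proposition 1 now gives
$$c_q\le C\sqrt{\mathcal C}\,(\log d/d)^{q/2}+C\,\mathcal C\,d^{-q}.$$
Hence $\mathcal C\ge c(d/\log d)^q$. Taking $q$ close to $4/3$ proves the theorem. ∎

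### A.8 Proof of Proposition 2

**Mixing.** Take $h=\theta d^{-1/3}$, with $\theta$ a small constant. In one coordinate, the logarithm of the Metropolis ratio is $E+\frac h4(V_\lambda'(x)^2-V_\lambda'(y)^2)$. By §A.4, up to polynomial factors in $x$, its conditional second moment is $O(h^3)$ and its conditional mean is
$$h^2\mathcal A_\lambda\big(\tfrac12V_\lambda''-\tfrac14(V_\lambda')^2\big)+O(h^3).$$
The leading term has mean zero under $\pi_\lambda$. Write $\Pi=\pi_\lambda^{\otimes d}$. By Rosenthal's inequality, the rejection probability is at most $1/8$ outside a set of $\Pi$-measure $O(d^{-11})$.

Two points outside this set and within distance $c\sqrt h$ have transition laws within total variation $1/2$. The isoperimetric argument for strongly log-concave measures (see Dwivedi et al., 2019) then bounds the stationary flow out of any $A$ with $\Pi(A)\le1/2$ from below by $c\sqrt h\,\Pi(A)-O(d^{-11})$. So the $s$-conductance $\Phi_s$ is at least $c\sqrt h$ for $s=d^{-10}$.

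Lovász & Simonovits (1993) show that $n$ steps of a lazy reversible chain started from $\nu$ end within total variation
$$H+(H/s)(1-\Phi_s^2/2)^n,\qquad H=\sup_{\Pi(A)\le s}|\nu(A)-\Pi(A)|,$$
of $\Pi$. If $\chi^2(\nu\|\Pi)\le C$, then $H\le C\sqrt s$. In that case $n=O(d^{1/3}\log d)$ steps give error $O(d^{-5})$.

**Annealing.** Use $R=\lceil Ad\rceil$ equally spaced temperatures, with targets $\Pi_j$, and take $n$ steps at each. Neighboring targets have bounded $\chi^2$ divergence. So the state $X_j$ after stage $j$ is within $O(Rd^{-5})$ of $\Pi_j$ in total variation.

We have $\log\widehat Z=\sum_{j<R}Y_j$, where $Y_j=\log(\Pi_{j+1}/\Pi_j)(X_j)$. Under $\Pi_j$, this variable has mean and variance $O(d/R^2)$ and fourth moment $O(d^2/R^4)$. Let $\bar Y_j$ be its truncation to $[-1,1]$. With probability $1-o(1)$, no truncation occurs.

The law proportional to $(2+\bar Y_j)\Pi_j$ also has bounded $\chi^2$ divergence from $\Pi_{j+1}$. Applying the mixing bound to it gives $\operatorname{Cov}(\bar Y_j,\bar Y_k)=O(Rd^{-5})$ for $k>j$. Hence $\mathbb E(\sum\bar Y_j)^2\le C/A+o(1)$. A large constant $A$ and Chebyshev's inequality complete the proof. ∎

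### A.9 Proof of Theorem 4

Write $k=h_{t-1}$, $\lambda=\lambda_t$, $\lambda'=\lambda_{t-1}$ and $I=\pi_{\lambda'}[(V_\lambda')^2]\ge c$. Up to a constant, the greedy objective is
$$\mathcal L(h)=\frac12\Big(\frac hk-\log h\Big)+\frac{Ih^2}{4k}+\Psi(h),\qquad\Psi=\mathbb E\Big[V_\lambda(y)-\frac{y-x}2V_{\lambda'}'(y)+\frac k4V_{\lambda'}'(y)^2\Big].$$
The function $\Psi$ is smooth in $(h,k,\lambda,\lambda')$, including at $h=k=0$.

**The derivative at $h=k$.** First take $\lambda'=\lambda$, drop the subscript, and put $m_f(h)=\pi K_hf$. Gaussian integration by parts gives
$$\Psi=m_V-\tfrac h2\partial_hm_V-\tfrac h2m_{V''}+\tfrac k4m_{(V')^2}.$$
Using (3) and $I=\pi V''$, we find
$$\mathcal L'(k)=k^2\,\pi\Big[\tfrac12(V''')^2-\tfrac34V''V''''+\tfrac12(V'')^3+\tfrac12V'V''V'''\Big]+O(k^3).$$
Since $\pi(V'V''V''')=\pi[(V''')^2+V''V'''']$, the coefficient of $k^2$ is $a(\lambda)$. Moreover,
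$$0\le\pi\big[(V'V''-2V''')^2\big]=\pi\big[(V'')^3-2V'V''V'''+4(V''')^2\big],$$
which gives $a\ge3\alpha^3/8$. For general $\lambda'$, smoothness gives $\mathcal L'(k)=a(\lambda)k^2+O(k^3+\Delta)$.

**The minimizer.** For $k\le1$, we have $|\Psi(h)-\Psi(0)|\le C(h+h^2)$. Put $r=h/k$. For small $k$, the inequality $\mathcal L(h)\le\mathcal L(k)$ therefore implies $r-1-\log r\le Ck(1+r)$. So every minimizer has $r\in[1/2,2]$. The first-order condition is
$$\tfrac12(k^{-1}-h^{-1})(1+O(k))+\mathcal L'(k)=0.$$
Solving it and cubing gives
$$h_t^{-3}-h_{t-1}^{-3}=6a(\lambda_t)+O\big(h_{t-1}+h_{t-1}^{-2}/T\big).\tag{20}$$

**The first steps.** For fixed $t$, we have $\lambda_t\to0$ as $T\to\infty$. The objectives are uniformly coercive, since $\mathcal L(h)\ge\alpha h-\frac12\log h-C$. Up to constants, they converge locally uniformly to
$$\frac{(1+k^2)h^2}{4k}+\frac{(1-k)h}{2k}-\frac12\log h.$$
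This function is strictly convex, and its derivative at $h=k$ is $k^2/2>0$. Its minimizer is continuous in $k$ and smaller than $k$, so the limiting iterates decrease to zero.

Thus (20) applies from a fixed index onward. Induction gives $h_t^{-3}\asymp t$ for $t\le T$. The errors in (20) then sum to $O(t^{2/3})$, which proves the formula for $h_t$.

**The variance.** Suppose that $\chi^2(P\|Q)\to0$ along a subsequence. Apply Lemma 3 with $\lambda_*=1/2$. By Lemma 2(a), every step with $\lambda_t\ge1/2$ has $e_t^2\ge ch_t^3\ge c/T$. There are at least $cT$ such steps, so $\chi^2(P\|Q)\ge c$ by (2). This is a contradiction. ∎
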